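\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}(\Omega)}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}[1]{\mathbb{E}_{#1}[X]}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{An Elementary Proof of Duality for the\\ Maximum Entropy on the Mean Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum entropy on the mean (MEM) method deblurs an image by optimizing over probability distributions on the space of images. For a compactly supported prior and a quadratic fidelity term, Rioux, Choksi, Hoheisel, Mar\'echal and Scarvelis reduced this problem to a finite-dimensional dual, from whose solution the optimal distribution is recovered. In this article, we prove their theorem in full by completing a square and setting a gradient to zero. The proof uses no duality theorem, no topology on measures and no subdifferentials. For an injective blurring matrix, it also halves the constant in their stability estimate. It extends to priors whose moment-generating function has an open domain, when the optimization is over distributions with a finite first moment.
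\end{abstract}

\section{Introduction}

Recovering an image $x$ from a blurred observation $b\approx Cx$ is an ill-posed problem, and its solution requires prior information. Maximum entropy on the mean (MEM), which descends from the work of Jaynes \cite{Jaynes}, supplies this information as a probability measure $\mu$ on a set $\Omega\subset\R^d$ of admissible images. One selects a distribution $\rho$ that is close to $\mu$ and whose mean $\E{\rho}$ explains the data; see \cite{LBD} for an account of the method.

In the formulation of Rioux, Choksi, Hoheisel, Mar\'echal and Scarvelis \cite{Rioux}, the set $\Omega$ is compact and $\rho$ minimizes
\begin{equation}\label{eq:P}
 P(\rho):=\cK(\rho,\mu)+\frac{\alpha}{2}\norm{b-C\E{\rho}}^2,
\end{equation}
where $\cK$ is the Kullback--Leibler divergence and $\alpha>0$. Their main theorem \cite[Thm.~2]{Rioux} says that the Fenchel--Rockafellar dual problem is to maximize
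\begin{equation}\label{eq:D}
 D(\lambda):=\ip{b}{\lambda}-\frac{1}{2\alpha}\norm{\lambda}^2-\log\M[C^T\lambda],
 \qquad \M[t]:=\int_\Omega e^{\ip{t}{x}}\,\dd\mu(x),
\end{equation}
and that a maximizer $\bar\lambda$ of $D$ yields the minimizer $\rho_{\bar\lambda}$ of $P$, where
\begin{equation}\label{eq:tilt}
 \dd\rho_\lambda(x):=\frac{e^{\ip{C^T\lambda}{x}}}{\M[C^T\lambda]}\,\dd\mu(x).
\end{equation}

In this article, we prove this theorem directly, including equality of the optimal values and existence and uniqueness of both optimizers. The gap $P(\rho)-D(\lambda)$ is a divergence plus a square. At $\rho=\rho_\lambda$ the divergence vanishes, leaving
\begin{equation}\label{eq:key}
 P(\rho_\lambda)-D(\lambda)=\frac{\alpha}{2}\norm{\nabla D(\lambda)}^2.
\end{equation}
Hence any critical point of $D$ closes the gap, and there is one because $D$ tends to $-\infty$ at infinity.

We first discuss the existing proofs and the sources of our ingredients. Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:MEM} contains the proof. Two consequences follow, neither of which is needed for the main theorem: a stability estimate in Section~\ref{sec:stab}, and an extension to certain unbounded priors in Section~\ref{sec:ext}.

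\subsection{Current Proofs}

We know of two routes to MEM duality for an arbitrary compactly supported prior.
\begin{itemize}
\item The proof in \cite{Rioux} works in the space of signed measures with its weak$^*$ topology. It identifies the dual of that space, quotes the lower semicontinuity of $\cK$, proves its convexity, and computes an adjoint and two conjugates. It then applies the Fenchel--Rockafellar theorem for locally convex spaces. The recovery formula uses a second qualification condition and a subdifferential sum rule.
\item King-Roskamp, Choksi and Hoheisel \cite[Sec.~2.2]{KCH} work with images rather than measures, and allow more general convex fidelity terms. They quote a theorem of Donsker and Varadhan \cite{DV}, by which the least divergence at a given mean is the conjugate of $\log\M$, and then apply finite-dimensional Fenchel duality. The recent account \cite[Sec.~2.3]{KRCH} follows this route and refers to \cite{Rioux} for the optimal measure.
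\end{itemize}
Both routes combine a computation of conjugates with general duality theory. Our Lemma~\ref{lem:gap} does the work of the computation. All of the general theory is replaced by the fact that a differentiable function on $\R^m$ tending to $-\infty$ at infinity has a maximizer, at which its gradient vanishes.

The individual ingredients are not new. The change of measure \eqref{eq:change} is classical in the theory of $I$-projections \cite{Csiszar}, and appears for MEM in \cite[Eq.~(3.4)]{Vaisbourd}. Under exact moment constraints, it is standard to combine it with a finite-dimensional maximization that produces the multiplier. Dymetman \cite{Dymetman} gives an elementary exposition of that argument, which is the closest in spirit to ours; there the target moment must satisfy an interiority condition. Penalized versions of maximum entropy are studied in \cite{DPS}.

Writing a duality gap as a sum of two nonnegative terms is also standard; see \cite[Thm.~1]{Bobrin} for divergence penalties. For conditional random fields with finitely many labels, a counterpart of \eqref{eq:key} is used in \cite[Sec.~2.5]{LePriol} to monitor an algorithm. The complementary case, in which only the divergence survives, appears in work of Nitanda, Wu and Suzuki \cite{NWS}. Our contribution is to assemble these ideas into a complete proof of the theorem of \cite{Rioux} that quotes nothing beyond calculus and basic integration theory.

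\section{Preliminaries}\label{sec:prelim}

Until Section~\ref{sec:ext}, $\Omega\subset\R^d$ is compact. We write $\cP$ for the Borel probability measures on $\Omega$, $\norm{\cdot}$ for the Euclidean norm, and $\E{\rho}=\int_\Omega x\,\dd\rho(x)$. The prior $\mu\in\cP$, the matrix $C\in\R^{m\times d}$, the data $b\in\R^m$ and the parameter $\alpha>0$ are arbitrary. (In \cite{Rioux}, $C$ is square and nonsingular.)

For $\rho,\nu\in\cP$, set $\cK(\rho,\nu)=\int\log p\,\dd\rho$ if $\rho$ has a density $p$ with respect to $\nu$, and $\cK(\rho,\nu)=+\infty$ otherwise. In the first case $\cK(\rho,\nu)=\int(p\log p-p+1)\,\dd\nu$, with $0\log0=0$. This integrand is nonnegative and vanishes only where $p=1$, which gives Gibbs' inequality:
\begin{equation}\label{eq:gibbs}
 \cK(\rho,\nu)\ge0,\quad\text{with equality if and only if }\rho=\nu.
\end{equation}

To say what ``the dual problem'' means, write $P(\rho)=f(\rho)+g(-A\rho)$ with $f=\cK(\cdot,\mu)$, $g=\frac\alpha2\norm{b+\cdot}^2$ and $A\rho=C\E{\rho}$. Here $f=+\infty$ on signed measures outside $\cP$. The \emph{Fenchel--Rockafellar dual objective} is by definition $-f^*(A^*\lambda)-g^*(\lambda)$, that is,
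\begin{equation}\label{eq:FR}
 \inf_{\rho\in\cP}\Big\{\cK(\rho,\mu)-\ip{\lambda}{C\E{\rho}}\Big\}
 +\inf_{y\in\R^m}\Big\{\frac\alpha2\norm{b+y}^2-\ip{\lambda}{y}\Big\}.
\end{equation}

\section{The MEM Method}\label{sec:MEM}

\subsection{The Duality Gap}

\begin{lemma}\label{lem:gap}
For all $\rho\in\cP$ and $\lambda\in\R^m$,
\begin{equation}\label{eq:gap}
 P(\rho)-D(\lambda)=\cK(\rho,\rho_\lambda)+\frac\alpha2\norm{b-C\E{\rho}-\frac{\lambda}{\alpha}}^2.
\end{equation}
\end{lemma}

\begin{proof}
The measures $\mu$ and $\rho_\lambda$ have the same null sets, and $\log\frac{\dd\rho_\lambda}{\dd\mu}(x)=\ip{\lambda}{Cx}-\log\M[C^T\lambda]$ is bounded on $\Omega$. If $\rho\ll\mu$, integrating $\log\frac{\dd\rho}{\dd\mu}=\log\frac{\dd\rho}{\dd\rho_\lambda}+\log\frac{\dd\rho_\lambda}{\dd\mu}$ against $\rho$ gives
\begin{equation}\label{eq:change}
 \cK(\rho,\mu)=\cK(\rho,\rho_\lambda)+\ip{\lambda}{C\E{\rho}}-\log\M[C^T\lambda].
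\end{equation}
Otherwise both sides of \eqref{eq:change} are $+\infty$. With $r=b-C\E{\rho}$, it follows that
\[
 P(\rho)-D(\lambda)=\cK(\rho,\rho_\lambda)+\frac\alpha2\norm{r}^2-\ip{\lambda}{r}+\frac1{2\alpha}\norm{\lambda}^2,
\]
which is \eqref{eq:gap}.
\end{proof}

\subsection{Dual Problem}

\begin{theorem}[{Rioux et al.\ \cite[Thm.~2]{Rioux}}]\label{thm:main}
Let $\Omega$ be compact and $\mu\in\cP$.
\begin{enumerate}
\item[(i)] $D$ has a unique maximizer $\bar\lambda$, the measure $\bar\rho=\rho_{\bar\lambda}$ is the unique minimizer of $P$ over $\cP$, and $P(\bar\rho)=D(\bar\lambda)$. Moreover,
\begin{equation}\label{eq:res}
 \bar\lambda=\alpha\big(b-C\E{\bar\rho}\big).
\end{equation}
\item[(ii)] $D$ is the Fenchel--Rockafellar dual objective \eqref{eq:FR}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $\Omega$ is bounded, we may differentiate $\M$ under the integral sign, and so
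\begin{equation}\label{eq:grad}
 \nabla D(\lambda)=b-C\E{\rho_\lambda}-\frac{\lambda}{\alpha}.
\end{equation}
Also $|\log\M[C^T\lambda]|\le\norm{\lambda}\max_{x\in\Omega}\norm{Cx}$, so $D(\lambda)\to-\infty$ as $\norm{\lambda}\to\infty$. Thus $D$ attains its maximum. Let $\bar\lambda$ be any maximizer and $\bar\rho=\rho_{\bar\lambda}$. The equation $\nabla D(\bar\lambda)=0$ is \eqref{eq:res}, so both terms on the right of \eqref{eq:gap} vanish at $(\bar\rho,\bar\lambda)$. Hence $P(\bar\rho)=D(\bar\lambda)$. For $\rho\ne\bar\rho$, \eqref{eq:gap} and \eqref{eq:gibbs} give
\[
 P(\rho)\ge D(\bar\lambda)+\cK(\rho,\bar\rho)>P(\bar\rho).
\]
So $\bar\rho$ is the unique minimizer, and it determines $\bar\lambda$ through \eqref{eq:res}.

(ii) By \eqref{eq:change} and \eqref{eq:gibbs}, the first infimum in \eqref{eq:FR} is $-\log\M[C^T\lambda]$, attained at $\rho_\lambda$. The second is $\ip{b}{\lambda}-\frac1{2\alpha}\norm{\lambda}^2$, attained at $y=\lambda/\alpha-b$. Their sum is $D(\lambda)$.
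\end{proof}

\begin{remark}
The differentiation behind \eqref{eq:grad} also gives the formula of \cite{Rioux} for the deblurred image, $\E{\bar\rho}=(\nabla\log\M)[C^T\bar\lambda]$. Substituting \eqref{eq:grad} into \eqref{eq:gap} at $\rho=\rho_\lambda$ gives \eqref{eq:key}.
\end{remark}

\section{Stability Analysis for Deconvolution}\label{sec:stab}

In \cite[Thm.~3]{Rioux}, the deblurred image is shown to depend on $b$ with Lipschitz constant $2/\sigma_{\min}(C)$, where $\sigma_{\min}(C)$ is the smallest singular value. That proof uses four lemmas to analyse the optimal value function. Relation \eqref{eq:res} gives a better constant directly. The computation is the one that shows proximal maps to be nonexpansive \cite{Moreau}.

\begin{theorem}\label{thm:stab}
Let $\Omega$ be compact. For $i=1,2$, let $\bar\rho_i$ minimize \eqref{eq:P} with data $b=b_i$, and let $x_i=\E{\bar\rho_i}$. Then $\norm{C(x_1-x_2)}\le\norm{b_1-b_2}$. In particular, if $C$ is injective,
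\[
 \norm{x_1-x_2}\le\frac{1}{\sigma_{\min}(C)}\norm{b_1-b_2}.
\]
\end{theorem}

\begin{proof}
Let $\bar\lambda_i$ be the dual maximizers and $u=C(x_1-x_2)$. By \eqref{eq:tilt}, $\log\frac{\dd\bar\rho_1}{\dd\bar\rho_2}(x)$ is $\ip{\bar\lambda_1-\bar\lambda_2}{Cx}$ plus a constant. Integrating against $\bar\rho_1-\bar\rho_2$ and using \eqref{eq:res}, we obtain
\[
 0\le\cK(\bar\rho_1,\bar\rho_2)+\cK(\bar\rho_2,\bar\rho_1)=\ip{\bar\lambda_1-\bar\lambda_2}{u}=\alpha\ip{b_1-b_2-u}{u}.
\]
Hence $\norm{u}^2\le\norm{b_1-b_2}\norm{u}$. For injective $C$, use $\norm{u}\ge\sigma_{\min}(C)\norm{x_1-x_2}$.
\end{proof}

\begin{remark}
No numerator smaller than $1$ works for all $\mu$ and $\alpha$. Take $d=m=1$, $C=1$ and $\mu$ uniform on $\{-1,1\}$. The optimal mean is $x=\tanh\bar\lambda$, and \eqref{eq:res} reads $b=\tanh\bar\lambda+\bar\lambda/\alpha$. So $\dd x/\dd b=\alpha/(1+\alpha)$ at $b=0$, which tends to $1$ as $\alpha\to\infty$.
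\end{remark}

\section{The Role of the Prior and a Further Extension}\label{sec:ext}

The exponential prior used in \cite[Sec.~6]{Rioux} does not have compact support, and an approach to unbounded $\Omega$ through K\"othe spaces is suggested there. Unbounded priors are treated at the level of images in \cite{Vaisbourd}. The proof above adapts to a class that includes Gaussian priors and products of exponential priors.

\begin{theorem}\label{thm:ext}
Let $\Omega\subseteq\R^d$ be closed, and let $\mu\in\cP$ be such that $\Theta=\{t\in\R^d:\M[t]<\infty\}$ is open. Restrict $P$ to measures with a finite first moment, and set $D(\lambda)=-\infty$ when $C^T\lambda\notin\Theta$. Then the conclusions of Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:stab} hold.
\end{theorem}

\begin{proof}
For $t\in\Theta$ and small $\delta>0$, the right side of
\[
 e^{\ip{t}{x}+\delta\norm{x}}\le\sum_{s\in\{-1,1\}^d}e^{\ip{t+\delta s}{x}}
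\]
is $\mu$-integrable. So on the open set $\Lambda=\{\lambda:C^T\lambda\in\Theta\}$, which contains $0$, each $\rho_\lambda$ has a finite first moment, and \eqref{eq:grad} holds by dominated convergence. Lemma~\ref{lem:gap} holds for $\lambda\in\Lambda$ and every admissible $\rho$, because the affine function $\log\frac{\dd\rho_\lambda}{\dd\mu}$ is $\rho$-integrable.

By Fatou's lemma $D$ is upper semicontinuous, and by Jensen's inequality
\[
 D(\lambda)\le\ip{\lambda}{b-C\E{\mu}}-\frac{1}{2\alpha}\norm{\lambda}^2.
\]
Thus $D$ attains its maximum. Since $D(0)=0$, every maximizer lies in $\Lambda$ and is therefore a critical point. The rest of both proofs is unchanged.
\end{proof}

\section{Conclusion}

For a compactly supported prior and a quadratic fidelity term, MEM duality and primal-dual recovery follow from the identity \eqref{eq:gap} evaluated at a maximizer of $D$. The only existence argument takes place in $\R^m$, and the optimal measure is then written down explicitly. The argument uses the quadratic fidelity term twice, to complete the square and to make $D$ attain its maximum. We have not addressed the more general fidelity terms of \cite{KCH}.

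\end{document}
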